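\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{\bf Computational Limits of Testing and Measuring Partial Mean Dependence in Compositional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Machine learning tests of whether covariates $W$ affect the mean of $Y$ given covariates $Z$ are expected to escape the curse of dimensionality. The reason is that least squares neural networks converge at a dimension-free rate when the regression function is composed of sums and $q$-smooth functions of $d$ variables. We study how much of this gain is available in polynomial time. For $N$ observations, a fixed number $p$ of covariates, $q\ge1$, depth at least two and width at least $p$, the critical exponent is
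\[
a_*=\max\Big\{\frac{4q}{4q+p},\ \frac{4q^2}{4q^2+2p+d(q-1)}\Big\}.
\]
For sub-Gaussian responses, we give a polynomial-time test that detects a squared signal $N^{-a}$ for every $a<a_*$, provided the covariate density is bounded above and below and $W$ can be resampled given $Z$. If $a_*\ge1/2$, a second test does so for every covariate distribution on the cube when the null regression function is compositional. In that range no polynomial-time test attains any $a>a_*$, under the partite hypergraphic planted clique conjecture. If $a_*<1/2$, we prove the matching bound for low-degree polynomial statistics, and obtain it from the conjecture only at high noise levels. We also estimate the partial Generalized Measure of Correlation at the root-$N$ rate in polynomial time when $a_*>1/2$ and both regression functions are compositional. The same conjecture implies that the minimax regression rate is unattainable in polynomial time, already for an additive model with an unknown link, $p=3$ and $q=2$.
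\end{abstract}

\section{Introduction}

A basic task of regression analysis is to decide whether covariates $W$ help to predict a response $Y$ once other covariates $Z$ are accounted for. Let $X=(Z^\top,W^\top)^\top\in[0,1]^p$, where $W$ has at least one coordinate. Put $m(X)=\E(Y|X)$, $h(Z)=\E(Y|Z)$ and $g=m-h$. Given $N$ independent observations, the problem is to test
\begin{equation}\label{test}
H_0:\ \Psi=0\quad\text{against}\quad H_1:\ \Psi>0,\qquad\text{where }\Psi=\E\{g^2(X)\}.
\end{equation}
Smoothing tests for (\ref{test}) go back to Fan and Li (1996). If $m$ is only known to be $q$-smooth, then under regularity conditions the smallest detectable $\Psi$ has order $N^{-4q/(4q+p)}$ (Ingster, 1993; Lundborg et al., 2024). This rate deteriorates quickly with $p$.

Williamson et al.\ (2023), Dai et al.\ (2024), Lundborg et al.\ (2024) and Cai, Guo and Zhong (2022) therefore replace smoothers by machine learning methods. The last of these papers is our starting point. If the learners have mean squared error $O(N^{-a})$, its test has nontrivial power at $\Psi\asymp N^{-a'}$ for every $a'<a$. If the error is $o(N^{-1/2})$, it also gives confidence intervals for a normalized version of $\Psi$, the partial Generalized Measure of Correlation (pGMC).

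The support for such conditions comes from compositional models. When $m$ is composed of $q$-smooth functions of $d$ variables, neural networks attain the exponent $2q/(2q+d)$ up to logarithms, whatever the value of $p$ (Bauer and Kohler, 2019; Schmidt-Hieber, 2020; Kohler and Langer, 2021; Nagler and Langer, 2026). However, these results concern global or nearly global minimizers of a nonconvex loss. They leave open whether any test that can be computed efficiently improves on smoothing.

In this paper we study that question for fixed $p$ and $q\ge1$, over the class $\cH$ of compositions defined in Section 2. Let
\begin{equation}\label{kappa}
\kappa=\min\Big\{\frac p{2q},\ \frac{2p+d(q-1)}{2q^2}\Big\},\qquad a_*=\frac2{2+\kappa}.
\end{equation}
There are three main findings.

First, every exponent below $a_*$ is attainable in polynomial time for sub-Gaussian responses. This holds for all $(p,q,d)$ if the covariate density is bounded above and below and $W$ can be resampled given $Z$. When $a_*\ge1/2$ it holds for an arbitrary unknown covariate distribution, with $h\in\cH$ under the null. When $a_*>1/2$ and $m,h\in\cH$, the pGMC can be estimated at the root-$N$ rate in polynomial time.

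Second, we prove matching lower bounds. Under the partite hypergraphic planted clique conjecture, no polynomial-time test attains an exponent above $\max(a_*,1/2)$. At high noise levels the same reduction gives $a_*$ for all $(p,q,d)$. Without any conjecture, and for all $(p,q,d)$, statistics that are low-degree polynomials in the responses cannot pass $a_*$. Since $a_*$ equals the smoothing exponent exactly when $(q-2)(p-d)\le d$, compositional structure gives no advantage in these senses when $q\le2$. For larger $q$ it acts roughly as if the smoothness were squared, but the dependence on $p$ remains.

Third, the dimension-free regression rates themselves are out of reach of polynomial-time learners. Under the same conjecture this happens already for $m(x)=G\{f_1(x_1)+f_2(x_2)+f_3(x_3)\}$ with $q=2$, a model of Horowitz and Mammen (2007). Under the usual hardness assumption for noisy parities, the best polynomial-time exponent for sufficiently wide models tends to zero as $p$ increases.

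Earlier hardness results for learning networks, such as Daniely and Vardi (2021) and Song et al.\ (2021), let the input dimension grow. So do the efficient spectral methods of Tabanelli et al.\ (2026). To our knowledge, a sharp computational exponent in $N$ has not been obtained for a compositional smoothness class of fixed dimension. The closest work in technique is on sparse tensors (Brennan and Bresler, 2020; Luo and Zhang, 2022). Our main new step embeds a sparse tensor of arbitrarily high order into one smooth composition of $p$ variables, with an arbitrarily small loss in the exponent.

Section 2 presents the test and the lower bounds. Section 3 treats the pGMC and unknown covariate distributions. Section 4 considers the case without $Z$, and Section 5 concludes. All proofs are in the supplementary materials that follow.

\section{Partial Mean Independence Test}

\subsection{Test statistic and its power}

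Fix integers $1\le d\le p$, a depth $l\ge2$, a width $M\ge p$, and reals $q\ge1$ and $C_0>0$. We write $\|G\|_{C^q}\le C_0$ if the derivatives of $G$ of order less than $q$ are bounded by $C_0$, and those of order $\lceil q\rceil-1$ are H\"older with exponent $q-\lceil q\rceil+1$ and constant $C_0$. Let $\cH_0$ consist of the coordinate functions and the constants in $[0,1]$. Define
\[
\cH_{k+1}=\cH_k\cup\Big\{\sum_{i=1}^MG_i(f_{i1},\dots,f_{id}):\ f_{ij}\in\cH_k,\ \|G_i\|_{C^q(\mathbb R^d)}\le C_0\Big\},\qquad \cH=\cH_l .
\]
This is a hierarchical composition model in the sense of Kohler and Langer (2021). Their Theorem 1 gives the regression rate $N^{-2q/(2q+d)}\log^6N$. By the chain rule, $\cH$ is bounded in $C^q([0,1]^p)$.

The constants $c,C$ and the degrees of polynomial running times may depend on all fixed parameters. Algorithms may be randomized. As is customary, we ignore the rounding of real numbers; see Ma and Wu (2015) for a discussion. We use two conditions, with a fixed constant $C_1\ge9$.

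\begin{itemize}
\item[(C1)] $\E[\exp\{Y^2/(C_1\sigma^2)\}|X]\le2$, where $\sigma^2=N^\nu$ for a known $\nu\in[0,1)$.
\item[(C2)] $X$ has a density with values in $[1/C_1,C_1]$, and one can sample from the conditional distribution of $W$ given $Z$.
\end{itemize}

The usual case is $\sigma=1$. Condition (C2) is of the model-X type (Cand\`es et al., 2018), and it is not used in Section 3.

Let $(u,v)$ be whichever of the pairs $(0,\,p/q)$ and $(p/q^2,\,d(q-1)/q^2)$ has the smaller value of $u+v/2$, taking the second in a tie. Thus $\kappa=u+v/2$. The notation $\lesssim$ hides a factor $C\log^C(1/\rho)$.

\begin{proposition}\label{lin}
Let $0<\rho\le1/2$, and let $Q\subset[0,1]^p$ be a cube of side at most $\rho^{u/p}$. In time polynomial in $1/\rho$ one can construct a list $\cV(Q,\rho)$ of linear spaces of step functions on $Q$, each of dimension $\lesssim\rho^{-v}$, such that every $m\in\cH$ is within uniform distance $\lesssim\rho$ on $Q$ of one of them.
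\end{proposition}

Thus on small cubes the nonconvex search over $\cH$ reduces to a scan over polynomially many linear models. The test applies a quadratic statistic to each of them.

\medskip\noindent{\bf Algorithm 1.} {\it Local scan test.}
\begin{itemize}
\item[] {\bf Step 1.} Put $\rho^2=(\sigma^2/N)^{a_*}$ and divide $[0,1]^p$ into $K=\lceil\rho^{-u/p}\rceil^p$ equal cubes. Draw $W_i'$ independently from the distribution of $W$ given $Z=Z_i$.
\item[] {\bf Step 2.} For each cube $Q$ and each sum $V$ of two spaces in $\cV(Q,\rho)$, let $\phi$ be a basis of $V$ that is orthonormal for Lebesgue measure and vanishes outside $Q$. With $\psi_i=\phi(Z_i,W_i)-\phi(Z_i,W_i')$, compute
\[
U_V=\sum_{i\ne j}Y_iY_j\,\psi_i^\top\psi_j,\qquad S_V^2=\sum_{i\ne j}(\psi_i^\top\psi_j)^2 .
\]
\item[] {\bf Step 3.} Reject $H_0$ if $U_V>\sigma^2S_V\log^2N$ for some $V$.
\end{itemize}

\begin{theorem}\label{upper}
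Assume (C1) and (C2). Algorithm 1 runs in polynomial time, and its size tends to zero uniformly, whatever the function $h$. For a sufficiently large $C$, its power tends to one uniformly over $m\in\cH$ with $\Psi\ge(\sigma^2/N)^{a_*}\log^CN$.
\end{theorem}

\subsection{Computational lower bounds}

Throughout this subsection $X$ is uniform on $[0,1]^p$, so (C2) holds. Let
\[
\cH(\Psi_0)=\{m\in\cH:\ \|m\|_\infty\le1,\ \Psi\ge\Psi_0\}.
\]
A procedure \emph{distinguishes} two hypotheses if the sum of its largest type I and type II error probabilities has upper limit below one. Our main assumption is a special case of the $k$-partite hypergraphic planted clique conjecture of Brennan and Bresler (2020).

\begin{itemize}
\item[(A1)] Fix $s\ge3$ and $\zeta>0$, and take $sb$ known groups of $\lceil b^{1+\zeta}\rceil$ vertices each. Under the null, each set of $s$ vertices is an edge independently with probability $1/2$. Under the alternative, one vertex is chosen uniformly from each group, and all edges among the chosen vertices are added. As $b\to\infty$, no polynomial-time algorithm distinguishes the two.
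\end{itemize}

\begin{theorem}\label{hard}
Assume (A1). Let $Y$ given $X$ be $N(m(X),\sigma^2)$, where $\sigma^2=N^\nu$ is known and $\nu\in[0,1)$. Put
\[
\Psi_*=\min\{(\sigma^2/N)^{a_*},\ \sigma^2N^{-1/2}\}.
\]
For every $\theta>0$, no polynomial-time test distinguishes $m=0$ from $m\in\cH(N^{-\theta}\Psi_*)$.
\end{theorem}

Theorems \ref{upper} and \ref{hard} match at every noise level if $a_*\ge1/2$. They match for every $(p,q,d)$ if $\sigma^2\ge\sqrt N$. The second term in $\Psi_*$ cannot be removed when the error variance is known, as Section 4 shows.

To go further at a bounded noise level, we consider \emph{binary responses}, meaning $Y\in\{-1,1\}$ with conditional mean $m(X)$. We use the low-degree framework of Hopkins (2018) and Kunisky et al.\ (2019). A statistic has \emph{degree} $D$ if it is a polynomial of degree at most $D$ in $Y_1,\dots,Y_N$, with coefficients that are arbitrary functions of all the covariates. The usual kernel statistics have degree two. The subscript $0$ refers to $m=0$.

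\begin{theorem}\label{low}
Let the responses be binary.
\begin{itemize}
\item[(i)] If $a>a_*$, there are $c>0$ and priors $\Pi_N$ on $\cH(N^{-a})$ such that
\[
|\E_{\Pi_N}T-\E_0T|\le o(1)\,\{\Var_0(T)\}^{1/2},
\]
uniformly over square-integrable statistics $T$ of degree $N^c$.
\item[(ii)] If $a<a_*$, there are statistics $T$ of bounded degree such that $(\E_mT-\E_0T)/\{\Var_0(T)\}^{1/2}\to\infty$ uniformly over $m\in\cH(N^{-a})$.
\end{itemize}
\end{theorem}

\begin{remark}
The hard functions have depth two. A function $\cos\{\sum_jf_j(x_j)/\delta\}$ is locally a plane wave whose frequency is determined by the slopes $f_j'$. A hidden slope on each interval can therefore play the role of a hidden vertex in each group. The obstacle is that a smooth function cannot have independent slopes on neighbouring short intervals. We overcome it by writing position and slope in digits and giving each digit its own mode of the tensor. The digits left unused carry the frequencies of the outer function, which produces the term $d(q-1)$ in (\ref{kappa}).
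\end{remark}

A simpler embedding gives a bound for all polynomial-time tests that is not sharp, but tends to zero with $p$. It uses the partite form of the noisy parity assumption; see Feige (2002), Alekhnovich (2003) and Barak and Moitra (2016).

\begin{itemize}
\item[(A2)] Let $\xi_1,\dots,\xi_p\in\{-1,1\}^B$ be uniformly random and unknown. A sample consists of uniform indices $k_1,\dots,k_p$ and the label $\prod_j\xi_j(k_j)$, flipped with probability $1/4$. For every $\theta>0$, no algorithm running in time polynomial in $B$ distinguishes $B^{p/2-\theta}$ such samples from samples with independent fair labels.
\end{itemize}

\begin{proposition}\label{xor}
Assume (A2), $p\ge3$ and $M\ge2^p$, and let the responses be binary. If $a>4q^2/(2q^2+p)$, no polynomial-time test distinguishes $m=0$ from $m\in\cH(N^{-a})$.
\end{proposition}

\section{Partial Generalized Measure of Correlation}

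\subsection{Definition and estimation}

Let $\epsilon=Y-m(X)$ and $\eta=Y-h(Z)$. The pGMC of Cai, Guo and Zhong (2022) is
\[
r^2=r^2(Y,W|Z)=\frac{\Psi}{\E\eta^2}=1-\frac{\E\epsilon^2}{\E\eta^2}.
\]
In this section $\sigma=1$, and the distribution of $X$ on the cube is arbitrary and unknown. We estimate $\E\epsilon^2$ by a weighted sum of squared ridge residuals.

Take $\rho$ and the cubes as in Algorithm 1. Fix an integer $J$ and put $\rho_k=\rho^{k/J}$. For a cube $Q$, choose $V_k\in\cV(Q,\rho_k)$ for $k=1,\dots,J$, and let $V_0=\{0\}$. Restrict $V_k+V_{k-1}$ to the sample points in $Q$, and let $D_k$ be its dimension. This space has a basis $\phi_k$ such that
\begin{equation}\label{john}
\max_i\|\phi_k(X_i)\|\le1,\qquad \|\beta\|^2\le2D_k\max_i\{\beta^\top\phi_k(X_i)\}^2\quad\text{for all }\beta .
\end{equation}
Indeed, there are probability weights on these points for which an orthonormal basis has squared norm at most $2D_k$ at every point (Kiefer and Wolfowitz, 1960). They can be found in polynomial time (Khachiyan, 1996). Dividing that basis by $\sqrt{2D_k}$ gives (\ref{john}).

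Let $\Phi$ have rows $(\phi_1(X_i)^\top,\dots,\phi_J(X_i)^\top)/(3\sqrt J)$ for $X_i\in Q$, and let $Y_Q$ collect the corresponding responses. With $\circ$ denoting the entrywise product, put
\[
A=(I+\Phi\Phi^\top)^{-1},\qquad\lambda=(A\circ A)^{-1}\mathbf 1,\qquad
\widehat\sigma_X^2=\frac1N\sum_Q\ \min_{V_1,\dots,V_J}\ \sum_i\lambda_i(AY_Q)_i^2 .
\]
The weights $\lambda$ follow Hartley, Rao and Kiefer (1969) and correct for heteroscedasticity. Define $\widehat\sigma_Z^2$ in the same way from the covariates $(Z_i,0)$, and put $\widehat r^2=1-\widehat\sigma_X^2/\widehat\sigma_Z^2$. All these quantities are computable in polynomial time.

\subsection{Asymptotic properties}

\begin{theorem}\label{est}
Assume (C1) with $\sigma=1$. Assume $v\le4$, which holds whenever $a_*\ge1/2$. Fix $0<a<a_*$ and take $J$ sufficiently large. The following hold uniformly over the distribution of $X$.
\begin{itemize}
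\item[(i)] The test that rejects when $\widehat\sigma_Z^2-\widehat\sigma_X^2>N^{-a}/2$ has size tending to zero over null distributions with $h\in\cH$. Its power tends to one over $m\in\cH$ with $\Psi\ge N^{-a}$.
\item[(ii)] If $m,h\in\cH$ and $\E\eta^2\ge c$, then $\widehat r^2=1-\sum_i\epsilon_i^2/\sum_i\eta_i^2+o_P(N^{-a})$.
\end{itemize}
In particular, if $a_*>1/2$ and we take $a=1/2$, then for each fixed distribution as in (ii),
\[
\sqrt N(\widehat r^2-r^2)\overset d\to N\Big(0,\ \frac{\Var\{(1-r^2)\eta^2-\epsilon^2\}}{(\E\eta^2)^2}\Big).
\]
\end{theorem}

The limit is the one found by Cai, Guo and Zhong (2022), but here no learner with a given rate is assumed to exist. The condition $a_*>1/2$ reads
\begin{equation}\label{rootn}
p<\max\{4q,\ 2q^2-d(q-1)/2\}.
\end{equation}
The first term is the classical threshold for quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2008). The second is the gain from composition. For example, when $q=4$ and $d=1$, the admissible dimension rises from $15$ to $30$.

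\begin{corollary}\label{estlow}
Let $X$ be uniform, let the responses be binary, and consider the maximal root mean squared error for $r^2$ over $m\in\cH$ with $\|m\|_\infty\le1$. If $a>a_*$, there is $c>0$ such that no estimator of degree $N^c$ has error $O(N^{-a})$. Under (A2), if $p>6q^2$ and $M\ge2^p$, no polynomial-time estimator has error $O(N^{-1/2})$.
\end{corollary}

\section{Special case: Conditional mean independence test}

When $Z$ is absent, (\ref{test}) asks whether $m$ is constant, and $\Psi=\Var\{m(X)\}$. Algorithm 1 then needs no sampler, since the covariates from one half of the data can serve as the $W_i'$ for the other half. For Gaussian errors the polynomial-time boundary is determined for all parameter values.

\begin{corollary}\label{overall}
Let $Z$ be absent and $m\in\cH$. Let $X$ be uniform and let $Y$ be as in Theorem \ref{hard}. For every $\theta>0$, some polynomial-time test has both error probabilities tending to zero against $\Psi\ge N^{\theta}\Psi_*$. Under (A1), none has this property against $\Psi\ge N^{-\theta}\Psi_*$.
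\end{corollary}

A regression estimator yields a test of $m=0$, so the lower bounds also restrict learning. We call a learner polynomial-time if it can be trained and evaluated in polynomial time.

\begin{corollary}\label{learn}
Let $X$ be uniform. Suppose that a polynomial-time learner satisfies $\E\int(\widehat m-m)^2=O(N^{-a})$ uniformly over $m\in\cH$ with $\|m\|_\infty\le1$.
\begin{itemize}
\item[(i)] For standard normal errors, (A1) implies $a\le\max(a_*,1/2)$.
\item[(ii)] For binary responses, $p\ge3$ and $M\ge2^p$, (A2) implies $a\le4q^2/(2q^2+p)$.
\end{itemize}
If $d=1$, part (i) remains true over the submodel $m(x)=G\{\sum_jf_j(x_j)\}$.
\end{corollary}

For $d=1$ and $q=2$ the minimax regression exponent is $4/5$ for every $p$. By part (i), polynomial-time learners cannot exceed $8/11$ when $p=3$, or $1/2$ when $p\ge8$. In the setting of part (ii) with $p>6q^2$, no polynomial-time learner satisfies the $o(N^{-1/2})$ condition of Cai, Guo and Zhong (2022) uniformly over $\cH$.

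\section{Conclusion}

We have studied tests of partial mean independence over compositional models under a computational constraint. Under (A1), the exponent $a_*$ is the polynomial-time detection boundary when $a_*\ge1/2$, and under (C2) it is also the boundary at high noise. It is the low-degree boundary in all cases. It does not depend on the depth, and it tends to zero as $p$ grows.

One case is not settled by a reduction. For a bounded noise level and $a_*<1/2$, the sharp lower bound is proved only for low-degree statistics. For general polynomial-time tests we then have the weaker bounds of Theorem \ref{hard} and Proposition \ref{xor}. Our algorithms establish exponents, and their running times are polynomials of high degree. Finally, the hard functions have rapidly oscillating outer components. It would be useful to know which shape restrictions make the dimension-free rates attainable efficiently.

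\appendix
\section{Supplementary materials: Proofs}

We use the following consequence of the Hanson--Wright inequality (Rudelson and Vershynin, 2013). Let $\xi$ have independent centered entries with sub-Gaussian norms at most $C\sigma$, and let $B$ have zero diagonal. Then
\begin{equation}\label{hw}
P\{|\xi^\top B\xi|>C'\sigma^2\|B\|_F\,x\}\le2e^{-x},\qquad x\ge1 .
\end{equation}

\subsection{Proof of Proposition \ref{lin}}

It suffices to construct spaces whose spanning functions can be listed and evaluated in polynomial time. Members of $\cH$ are uniformly Lipschitz, so we may afterwards replace each function by its values at the centers of a grid of mesh at most $\rho$. If $(u,v)=(0,p/q)$, take the single space of piecewise polynomials of degree less than $q$ on a grid of mesh about $\rho^{1/q}$.

In the other case put
\[
\delta=\rho^{1/q},\qquad\Delta=\delta^{1/q},\qquad F=\Delta/\delta,\qquad k_*=\lceil\log_2F\rceil .
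\]
Then $Q$ has side at most $\Delta$, $F^d=\rho^{-v}$ and $\delta F^{-q}=\rho$. All norms below are uniform norms on $Q$.

A \emph{scale} is a sequence of spaces $E_0,\dots,E_{k_*}$ with $\dim E_k\lesssim2^{kd}$. A function $f$ has \emph{size} $a$ in the scale if there are $f_k\in E_k$ with
\[
\|f_k\|\lesssim a2^{-kq},\qquad\Big\|f-\sum_{k\le k_*}f_k\Big\|\lesssim aF^{-q}.
\]
Suppose $f$ and $f'$ have sizes $a$ and $a'$ in scales $E$ and $E'$. Then $f+f'$ has size $a+a'$ in the scale $E_k+E_k'$. Also $ff'$ has size $aa'$ in the scale $\sum_{i+j=k}\mathrm{span}(E_iE_j')$, because products with $i+j>k_*$ can be put into the error. A polynomial of bounded degree has size equal to its norm once $E_0$ contains such polynomials.

Let $P_f$ be the Taylor polynomial of $f\in\cH$ of degree less than $q$ at the center of $Q$, so that $\|f-P_f\|\le C\Delta^q=C\delta$. We claim that $f-P_f$ has size $\delta$ in one of polynomially many explicit scales. The proposition follows by taking the sum of the spaces $E_k$ and the polynomials.

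We use induction on the depth. The claim is clear for $\cH_0$ and is preserved by sums. Consider $f=G(f_1,\dots,f_d)$. Round the coefficients of $P_{f_1},\dots,P_{f_d}$ to multiples of $\delta$. This gives a polynomial map $P$, which is one of polynomially many. Each component of $R=(f_1,\dots,f_d)-P$ has norm at most $C\delta$ and size $\delta$. By Taylor's theorem,
\begin{equation}\label{taylor}
f=\sum_{|\alpha|<q}\frac{(\partial^\alpha G)(P)\,R^\alpha}{\alpha!}+O(\rho).
\end{equation}

The set $P(Q)$ lies in a cube of side $C\Delta$ determined by $P$. Divide that cube into $2^{kd}$ equal cubes, and let $T_{\alpha k}$ be the piecewise Taylor approximation of $\partial^\alpha G$ on them. For $k\le k_*$ we have $\Delta2^{-k}\ge\delta/2$, so its error is at most
\[
C(\Delta2^{-k})^{q-|\alpha|}\le C'\delta^{1-|\alpha|}2^{-kq}.
\]
Telescoping over $k$ shows that $(\partial^\alpha G-T_{\alpha0})(P)$ has size $\delta^{1-|\alpha|}$ in the scale of piecewise polynomials composed with $P$. Its product with $R^\alpha$ therefore has size $\delta$. For $|\alpha|\ge1$, the term $T_{\alpha0}(P)R^\alpha$ has size $\delta$ as well, since $T_{\alpha0}(P)$ is a bounded polynomial of bounded degree.

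By (\ref{taylor}), $f-T_{00}(P)$ has size $\delta$. The polynomial $T_{00}(P)-P_f$ then has norm $\lesssim\delta$, and the claim follows for $f$. Only a bounded number of operations and choices of $P$ are involved, so the list has polynomial length. \qed

\subsection{Proof of Theorem \ref{upper}}

\emph{Size.} Condition on the $Z_i$ and the unordered pairs $\{W_i,W_i'\}$. Then $\psi_i=s_i\bar\psi_i$, where $\bar\psi_i$ is fixed and the fair sign $s_i$ records which member of the pair is $W_i$. Under $H_0$ the variables $s_iY_i$ are independent and sub-Gaussian, with mean $h(Z_i)\E s_i=0$. Apply (\ref{hw}) and a union bound over the polynomially many spaces.

\emph{Power.} We have $\iiint\{m(z,w)-m(z,w')\}^2\,dz\,dw\,dw'\le4\int g^2\le C\Psi$. Hence there is $w_0$ such that $f(z,w)=m(z,w)-m(z,w_0)$ satisfies $\int f^2\le C\Psi$. Since $g$ is orthogonal to functions of $Z$, we also have $\E(gf)=\Psi$.

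Both terms of $f$ lie in $\cH$. So there are spaces $V_Q$ used by the algorithm, with bases $\phi_Q$, and a function $\tilde f=\sum_Q\beta_Q^\top\phi_Q$ such that $\|f-\tilde f\|_\infty\lesssim\rho$. By the assumption on $\Psi$, this distance is $o(\sqrt\Psi)$. Put $\mu_Q=\E\{g(X)\phi_Q(X)\}$, which equals $\E(Y_i\psi_i)$ for the space $V_Q$. Then
\[
\Psi/2\le\E(g\tilde f)=\sum_Q\beta_Q^\top\mu_Q\le C\sqrt{K\Psi}\,\max_Q\|\mu_Q\| .
\]

Thus one space $V$, of dimension $D\lesssim\rho^{-v}$, has $\|\mu\|^2\ge c\Psi/K$. Since $K\le C\rho^{-u}$ and $\rho^{2+\kappa}=\sigma^2/N$,
\begin{equation}\label{snr}
\frac{N\|\mu\|^2}{\sigma^2\sqrt D}\gtrsim\frac{\Psi}{\rho^2}.
\end{equation}
By (C1) and (C2), $\E(\psi_i\psi_i^\top)\preceq CI$ and $\E(Y_i^2\psi_i\psi_i^\top)\preceq C\sigma^2I$. Therefore
\[
\E U_V=N(N-1)\|\mu\|^2,\quad\Var(U_V)\le C(N^3\sigma^2\|\mu\|^2+N^2\sigma^4D),\quad\E S_V^2\le CN^2D .
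\]
The inequalities of Chebyshev and Markov, together with (\ref{snr}), complete the proof. \qed

\subsection{Proof of Theorem \ref{est}}

If $a_*\ge1/2$, then $v\le2\kappa\le4$. Now condition on the covariates, and fix a cube and a choice of spaces.

The matrix $S=I-A$ satisfies $0\preceq S\preceq I$ and $S\preceq\Phi\Phi^\top$. So $S_{ii}\le1/9$ and $\sum_jS_{ij}^2\le S_{ii}$. The absolute row sums of the symmetric matrix $I-A\circ A$ are thus at most $3S_{ii}\le1/3$. It follows that $\|(A\circ A)^{-1}\|\le3/2$ and $1/2\le\lambda_i\le3/2$.

Put $\Omega=A\,\mathrm{diag}(\lambda)A$, so that the weighted sum of squares is $Y_Q^\top\Omega Y_Q$. Then $\Omega$ has unit diagonal and $0\preceq\Omega\preceq\frac32I$. Let $D\lesssim\rho^{-v}$ bound the rank of $\Phi$, with $D\ge1$. We have $\|I-A^2\|_F\le\sqrt D$ and $\lambda-\mathbf 1=(A\circ A)^{-1}\mathrm{diag}(I-A^2)$. Hence
\[
\|\Omega-I\|_F\le\|\lambda-\mathbf 1\|+\|A^2-I\|_F\le\tfrac52\sqrt D .
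\]

Write $Y_Q=m_Q+\epsilon_Q$. By (\ref{hw}) and the sub-Gaussian bound for linear forms, with probability tending to one,
\[
|\epsilon_Q^\top(\Omega-I)\epsilon_Q|\le C\sqrt D\log N,\qquad 2|\epsilon_Q^\top\Omega m_Q|\le m_Q^\top\Omega m_Q+C\log N
\]
for all cubes and all choices. On this event, for any $m$,
\begin{equation}\label{two}
-C\sqrt D\log N\le Y_Q^\top\Omega Y_Q-\|\epsilon_Q\|^2\le2m_Q^\top\Omega m_Q+C\sqrt D\log N .
\end{equation}

Suppose $m\in\cH$. Choose $V_k$ and $f_k\in V_k$ with $\|m-f_k\|_\infty\lesssim\rho_k$ on $Q$, and put $f_0=0$. Applying (\ref{john}) to $f_k-f_{k-1}$ gives $m_Q=\Phi\beta+R$, where $\|R\|_\infty\lesssim\rho$ and
\[
\|\beta\|^2\lesssim\sum_{k=1}^J\rho_{k-1}^2\rho_k^{-v}\lesssim\rho^{-2/J}(1+\rho^{2-v})\le2\rho^{-2/J-v/2}.
\]
The last step uses $v\le4$. Since $\|A\Phi\|\le1/2$, we get $m_Q^\top\Omega m_Q\le\|\beta\|^2+3\|R\|^2$.

Now sum (\ref{two}) over the cubes and use $\rho^{-u-v/2}=N\rho^2$. For large $J$ we have $\rho^{2-2/J}\log^CN=o(N^{-a})$. Hence
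\[
\widehat\sigma_X^2\ge\frac1N\sum_i\epsilon_i^2-o(N^{-a})\ \text{ for every }m,\qquad
\widehat\sigma_X^2\le\frac1N\sum_i\epsilon_i^2+o(N^{-a})\ \text{ if }m\in\cH .
\]
The same statements hold for $\widehat\sigma_Z^2$, $\eta$ and $h$.

Under $H_0$ we have $\eta=\epsilon$, which gives the size. In general $\eta^2-\epsilon^2=g^2+2g\epsilon$ has mean $\Psi$ and variance at most $C\Psi$. Its sample mean is therefore $\Psi\{1+o_P(1)\}$ when $N\Psi\to\infty$, which gives the power. Part (ii) follows from the two-sided bounds, and the normal limit follows from the delta method. \qed

\subsection{Embedding a sparse tensor in a composition}

Write $[b]=\{0,\dots,b-1\}$. There are $s$ \emph{modes}, each with vertex set $[b]\times[t]$. A vertex $(k,z)$ has \emph{group} $k$ and \emph{label} $z$. An \emph{edge} $e=((k_n,z_n))_{n\le s}$ consists of one vertex from each mode. Given maps $\pi_n:[b]\to[t]$, let $S_\pi$ be the set of edges with $z_n=\pi_n(k_n)$ for all $n$. Its cardinality is $\cE=b^s$.

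\begin{proposition}\label{embed}
For every $\theta>0$ there are $s\ge3$ and $\zeta>0$ with the following property. Let $b\to\infty$ through multiples of $4$, and let $b\le t\le2b^{1+\zeta}$. A randomized polynomial-time procedure produces functions $\varphi_e$ on $[0,1]^p$, which can be evaluated in polynomial time, such that with probability tending to one:
\begin{itemize}
\item[(a)] $\int(\sum_ec_e\varphi_e)^2\le\cE^{-1+\theta}\sum_ec_e^2$ for all real $c_e$;
\item[(b)] $\sum_e\varphi_e(x)^2\le\cE^{1+\theta}$ for all $x$;
\item[(c)] for all $\pi$ and $0<\rho\le\cE^{-1/\kappa-\theta}$, the function $\rho\sum_{e\in S_\pi}\varphi_e$ lies in $\cH(c\rho^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix a large integer $J$. Put
\[
\zeta=1/J,\qquad L=J^2,\qquad\gamma=\max(q,2)-1,\qquad I=\lceil\gamma L\rceil .
\]
In exponents written $O(J)$, the implied constant depends only on $(p,q,d)$. Multiplicative constants may depend on $J$.

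\medskip\noindent\emph{Step 1: modes and digit positions.}
There are $pL$ \emph{inner} modes $n=(\ell-1)p+j$, one for each coordinate $j\le p$ and level $\ell\le L$. Assign mode $n$ to the position $i(n)=\lceil\gamma n/p\rceil\in\{1,\dots,I\}$. Note that $i(n)\ge\gamma(\ell-1)$.

Let $o_i$ count the modes at position $i$. Then $o_i\le\lceil p/\gamma\rceil\le p$, and $o_i\ge\lfloor p/\gamma\rfloor$ if $i<I$. The modes at one position are consecutive, so they belong to distinct coordinates. Call the other $p-o_i$ coordinates \emph{free} at $i$, and give position $i$ a number $d_i=\min(d,p-o_i)$ of \emph{slots}.

If $p/\gamma\le p-d$, then $d_i=d$ for all $i$. Otherwise $d_i=p-o_i$ for all $i<I$. In either case $\sum_id_i\ge L\min\{d\gamma,p(\gamma-1)\}-p$. Pair the slots arbitrarily and attach one \emph{outer} mode to each pair. There are $s_0=\lfloor\sum_id_i/2\rfloor$ outer modes. With $s=pL+s_0$, definition (\ref{kappa}) gives
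\begin{equation}\label{count}
s\ge J^2,\qquad s\ge L\big[p+\tfrac12\min\{d\gamma,p(\gamma-1)\}\big]-p-1=\kappa q(\gamma+1)L-p-1 .
\end{equation}

\medskip\noindent\emph{Step 2: the functions.}
Let $T=C_2t$, where $C_2$ is a large constant depending on $(p,d)$. Put
\[
w=b^{-J},\qquad\lambda=w^{2q+4},\qquad\Delta=wb^{-L},\qquad\delta=\lambda T^{-I}\Delta/b .
\]
Then $\lambda t\to0$ and $\delta\ge b^{-(\gamma+1)L-O(J)}$.

Let $\tau$ be obtained by mollifying $\{\mathrm{dist}(y,\mathbb Z-\frac14)-w/2\}_+$ with a kernel supported in $[-w/4,w/4]$. This is a smooth periodic tent function that vanishes near $\mathbb Z-\frac14$. It satisfies $|\tau'|\le1$ and $|\tau^{(k)}|\le C_kw^{1-k}$ for $k\ge1$. Moreover $|\tau'|=1$ at distance at least $w$ from the corner set $\mathcal C=\mathbb Z\pm\frac14$. Define $k_\ell(y)=\lfloor b^\ell y+\frac14\rfloor\bmod b$.

Let $A$ be the $d\times p$ matrix with entries $A_{rj}=j^{r-1}$, and let $\omega_0=(1,0,\dots,0)^\top\in\mathbb R^d$. Consider an edge $e$. Each outer vertex writes its group and its label into its two slots, and an unpaired slot receives $0$. The slots at position $i$ fill the first $d_i$ entries of a vector $y_i\in[t]^d$, whose other entries are zero. With $n=(\ell-1)p+j$, put
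\begin{gather*}
\omega_e=\omega_0+\lambda\sum_{i=1}^IT^{-i}y_i,\qquad
f_{ej}(x_j)=\lambda\sum_{\ell=1}^Lz_nT^{-i(n)}b^{-\ell}\tau(b^\ell x_j),\\
\Theta_e(x)=\delta^{-1}\omega_e^\top\Big\{Ax+\omega_0\sum_{j=1}^pf_{ej}(x_j)\Big\}.
\end{gather*}
The first entry $\omega_{e1}$ lies in $[1,2]$, and
\begin{equation}\label{der}
|f_{ej}^{(k+1)}|\le C_k\lambda\Delta^{-k},\qquad k\ge0 .
\end{equation}

The \emph{cell} of $e$ is the set of $x\in[0,1]^p$ such that $k_\ell(x_j)$ equals the group of $e$ in mode $(\ell-1)p+j$, for all $j$ and $\ell$. Draw an independent fair sign for each $s_0$-tuple of outer groups, and let $\xi_e$ be the sign attached to the outer groups of $e$. Define
\[
\varphi_e(x)=b^{-s_0/2}\,\xi_e\,\mathbf 1\{x\in\text{cell of }e\}\cos\Theta_e(x).
\]
At each $x$, at most $t^{pL}(bt)^{s_0}$ of these functions are nonzero. So $\sum_e\varphi_e^2\le t^s\le\cE^{1+2/J}$ for large $b$, which proves (b).

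\medskip\noindent\emph{Step 3: few modes are near a corner.}
Consider a box of side $2\Delta$. Call the inner mode $(j,\ell)$ \emph{bad} if $\mathrm{dist}(b^\ell x_j,\mathcal C)<w$ somewhere in the box. In that case the distance is less than $3w$ throughout the box.

Since $4$ divides $b$, it follows that $\mathrm{dist}(b^{\ell+k}x_j,\mathbb Z)<3/b$ throughout the box for $1\le k<J$. Hence none of the modes $(j,\ell+k)$ with $1\le k<J$ is bad. As $L=J^2$, the box has at most $pJ$ bad modes. For every other inner mode, $\tau'(b^\ell x_j)$ is constant on the box and equals $\pm1$.

\medskip\noindent\emph{Step 4: separation of frequencies.}
Let $e\ne e'$ have the same inner groups, and the same labels in all bad modes of the box. Let $i$ be the smallest position at which an inner label or a slot differs. Primes on $y$ and $z$ refer to $e'$. We have
\begin{align*}
\frac\delta\lambda\,\partial_j(\Theta_e-\Theta_{e'})
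={}&\sum_{r\ge i}T^{-r}\{A^\top(y_r-y_r')\}_j
+\omega_{e1}\sum_\ell(z_n-z_n')T^{-i(n)}\tau'(b^\ell x_j)\\
&+\lambda^{-1}(\omega_{e1}-\omega_{e'1})\,\partial_jf_{e'j}(x_j).
\end{align*}
The first two terms are constant on the box. Since $|\omega_{e1}-\omega_{e'1}|\le2\lambda tT^{-i}$, (\ref{der}) shows that the $k$th derivative of the third term is $o(T^{-i}\Delta^{-k})$ for each $k\ge0$. Positions beyond $i$ contribute at most $CtT^{-i-1}\le T^{-i}/4$ to the first two terms, by the choice of $C_2$.

We now choose $j$ so that position $i$ contributes at least $T^{-i}$ in absolute value. Suppose first that $y_i\ne y_i'$. Then $j\mapsto\{A^\top(y_i-y_i')\}_j$ is a nonzero integer polynomial of degree less than $d_i$. There are at least $d_i$ free coordinates, so it is nonzero at one of them, and we take that coordinate. If $y_i=y_i'$, we take a coordinate whose label at position $i$ differs.

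With $\Lambda=\lambda T^{-i}/\delta$, we obtain on the box
\begin{equation}\label{phase}
|\partial_j(\Theta_e-\Theta_{e'})|\ge\Lambda/2,\qquad|\partial_j^{k+1}(\Theta_e-\Theta_{e'})|\le C_k\Lambda\Delta^{-k}\quad(k\ge1),
\end{equation}
and $\Lambda\Delta\ge b$. Let $\chi$ be smooth and supported in the box, with $k$th derivatives of order $\Delta^{-k}$. Integrating by parts $k$ times in $x_j$ gives, for every fixed $k$,
\begin{equation}\label{osc}
\Big|\int\chi\exp\{\mathrm i(\Theta_e-\Theta_{e'})\}\Big|\le C_k\Delta^pb^{-k}.
\end{equation}

\medskip\noindent\emph{Step 5: proof of (a).}
Edges with different inner groups have disjoint cells, so we may fix the inner groups. An interval of length at most $b^{-(\ell-1)}$ meets a level set of $k_\ell$ in at most two intervals of length at most $b^{-\ell}$. By induction, each factor of the cell is a union of at most $2^L$ intervals of length at most $b^{-L}$. The cell is thus covered by $Cw^{-p}$ boxes of side $\Delta$.

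For each box take a cutoff $0\le\chi\le1$ as in Step 4 that equals one on it and is supported in the concentric box of side $2\Delta$. Divide the edges into at most $t^{pJ}$ classes according to their labels in the bad modes. Within a class, the matrix with entries $\int\chi\exp\{\mathrm i(\Theta_e-\Theta_{e'})\}$ has diagonal at most $(2\Delta)^p$. By (\ref{osc}) with $k$ large, its off-diagonal absolute row sums are $o(\Delta^p)$. Its norm is therefore at most $C\Delta^p$.

Bound the real part by the modulus, apply the Cauchy--Schwarz inequality over the classes, and sum over the boxes. This gives
\[
\int\Big(\sum_ec_e\varphi_e\Big)^2\le Cb^{-s_0}w^{-p}\Delta^pt^{pJ}\sum_ec_e^2\le b^{-s+O(J)}\sum_ec_e^2 .
\]
Since $s\ge J^2$, (a) holds for large $J$.

\medskip\noindent\emph{Step 6: membership in $\cH$.}
Let $m_\pi=\sum_{e\in S_\pi}\varphi_e$. Then
\begin{equation}\label{form}
m_\pi(x)=G\Big\{Ax+\omega_0\sum_jf_j(x_j)\Big\},\qquad G(y)=b^{-s_0/2}\sum_{\omega}\xi_\omega\cos(\omega^\top y/\delta).
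\end{equation}
Here $\omega$ runs over the $b^{s_0}$ frequencies determined by the outer maps $\pi_n$, and the signs $\xi_\omega$ are independent. The function $f_j$ is $f_{ej}$ with $z_n$ replaced by $\pi_n\{k_\ell(x_j)\}$. It is smooth because $\tau(b^\ell\,\cdot)$ vanishes near the jumps of $k_\ell$, and it satisfies (\ref{der}). By interpolation between integer derivatives and $q-1\le\gamma\le q$,
\[
\|f_j\|_{C^q}\le C\lambda\sum_\ell t\,b^{-\gamma(\ell-1)}(b^\ell/w)^{q-1}\le C\lambda t\,b^\gamma w^{1-q}\to0 .
\]

For fixed $y$, $\pi$ and $|\alpha|\le\lceil q\rceil$, Hoeffding's inequality gives $P\{\delta^{|\alpha|}|\partial^\alpha G(y)|>b\}\le2e^{-cb^2}$. There are $t^{bs_0}=e^{O(b\log b)}$ choices of the outer maps. Take a union bound over these and over a grid of polynomial size. With probability tending to one, $\|G\|_{C^q}\le Cb\delta^{-q}$ for all $\pi$, on a fixed cube that contains a neighbourhood of the range of the argument in (\ref{form}).

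Multiply $G$ and the linear terms by fixed cutoffs, and rescale the argument of $G$ by a small constant. As $M\ge p$ and $l\ge2$, we conclude that $\rho m_\pi\in\cH$ and $\|\rho m_\pi\|_\infty\le1$ whenever $\rho\le\delta^q/b^2$. By (\ref{count}),
\[
\delta^q/b^2\ge b^{-s/\kappa-O(J)}\ge\cE^{-1/\kappa-\theta}
\]
for large $J$.

\medskip\noindent\emph{Step 7: size of the signal.}
Fix a nonzero smooth function $0\le\chi\le1$ supported inside the unit cube. The difference of two distinct phases in (\ref{form}) satisfies (\ref{phase}) on the whole cube, by Step 4 with no differing inner labels. Since $A_{1j}=1$, a single phase and a sum of two phases satisfy the same bounds for every $j$, with $\Lambda=1/\delta$.

Integration by parts now gives $\int\chi m_\pi^2=\frac12\int\chi+o(1)$. Integrating by parts in a coordinate of $W$ shows that the integral of $\chi m_\pi$ over the $W$-coordinates is $O(b^{-k})$ for every $k$, uniformly in $z$. The function $h_\pi=\E(m_\pi|Z)$ is bounded by $b^{s_0/2}$, so $\int\chi m_\pi h_\pi=o(1)$. Hence
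\[
\int(m_\pi-h_\pi)^2\ge\int\chi m_\pi^2-2\int\chi m_\pi h_\pi\ge c,
\]
which completes the proof of (c).
\end{proof}

\subsection{Proof of Theorem \ref{hard}}

Apply Proposition \ref{embed} with $\theta/4$, and take an instance of (A1) with the resulting $s$ and $\zeta$. Divide the groups into $s$ modes, and discard at most three groups per mode so that $4$ divides $b$. Keep only the edges with one vertex in each mode. Their indicators are independent fair bits, except that under the alternative they equal one on a set $S_\pi$.

We first turn bits into Gaussians, as in Ma and Wu (2015). Let $\mu=1/\log b$, and let $\mathsf n_\mu$ be the $N(\mu,1)$ density. Replace a one by a draw from $\mathsf n_\mu$. Replace a zero by a draw from the density proportional to $(2\mathsf n_0-\mathsf n_\mu)_+$, obtained by rejection sampling. The negative part of $2\mathsf n_0-\mathsf n_\mu$ has mass at most $e^{-c\log^2b}$. So the resulting vector $\Gamma$ is within total variation $o(1)$ of $N(0,I)$ under the null, and of $N(\mu\mathbf 1_{S_\pi},I)$ given $\pi$ under the alternative.

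Choose $N$ such that
\[
\cE\asymp N\Psi_*/\sigma^2=\min\{(N/\sigma^2)^{1-a_*},\ N^{1/2}\}.
\]
Then $N$ is polynomial in $b$. Put $\rho^2=\Psi_*\cE^{-\theta}$. Since $2(1-a_*)/\kappa=a_*$, we have $\Psi_*\le C\cE^{-2/\kappa}$. So (c) applies, and $\rho m_\pi\in\cH(N^{-\theta}\Psi_*)$ for large $b$.

Draw uniform $X_1,\dots,X_N$, and let $\Phi$ have entries $\varphi_e(X_i)$. For independent positive semidefinite $D\times D$ matrices $B_i$ of norm at most $R$, one has $\E\|\sum B_i\|\le2\|\sum\E B_i\|+R\log D$ (Tropp, 2015, Theorem 5.1.1). By (a) and (b),
\[
\frac{\rho^2}{\mu^2}\,\E\|\Phi\|^2\le C\cE^{-3\theta/4}(\log b)^3\,\Psi_*\Big(\frac N\cE+\cE\Big)=o(\sigma^2).
\]
Thus $\Sigma=\sigma^2I-(\rho/\mu)^2\Phi\Phi^\top$ is positive semidefinite with probability tending to one.

Following the whitening device of Brennan and Bresler (2020), let the response vector be $(\rho/\mu)\Phi\Gamma$ plus an independent $N(0,\Sigma)$ vector. Up to total variation $o(1)$, the pairs $(X_i,Y_i)$ form a sample from the Gaussian regression model. Its regression function is $0$ under the null and $\rho m_\pi$ under the alternative. A polynomial-time test distinguishing these would contradict (A1). \qed

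\subsection{Proof of Theorem \ref{low}}

(i) Apply Proposition \ref{embed} with a small $\theta$ and $t=b$, and fix signs for which (a)--(c) hold. Choose $b$ so that $\cE\asymp N^{1-a_*}$, and put $\rho^2=N^{-a_*}\cE^{-4\theta}$. Let $\Pi_N$ be the distribution of $m=\rho m_\pi$ for uniformly random $\pi$. By (c), it is supported on $\cH(N^{-a})$ if $\theta$ is small enough.

The likelihood ratio is $\E_{\Pi_N}\prod_i\{1+m(X_i)Y_i\}$. Let $\mathcal L_D$ be its orthogonal projection onto the statistics of degree $D$. Expanding the product gives
\[
\E_0(\mathcal L_D-1)^2=\sum_{k=1}^D\binom Nk\big\|\E_{\Pi_N}m^{\otimes k}\big\|_{L^2}^2 .
\]
By (a), the map $c\mapsto\sum c_e\varphi_e$ has squared norm at most $\cE^{-1+\theta}$. Taking tensor powers, with $\pi'$ an independent copy of $\pi$,
\[
\big\|\E_{\Pi_N}m^{\otimes k}\big\|^2\le(\rho^2\cE^{-1+\theta})^k\,\big\|\E\mathbf 1_{S_\pi}^{\otimes k}\big\|^2=(\rho^2\cE^{-1+\theta})^k\,\E|S_\pi\cap S_{\pi'}|^k .
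\]

The overlap $|S_\pi\cap S_{\pi'}|$ is a product of $s$ independent binomial variables with parameters $b$ and $1/b$. Their factorial moments are at most one, so their $k$th moments are at most $k^k$. For $D\le\cE^{\theta/s}$ it follows that
\[
\E_0(\mathcal L_D-1)^2\le\sum_{k=1}^D(C\cE^{-3\theta}D^s)^k\to0 .
\]
Finally $\E_{\Pi_N}T-\E_0T=\E_0\{(T-\E_0T)(\mathcal L_D-1)\}$, and the Cauchy--Schwarz inequality proves (i).

(ii) Let $T$ be the average of $\sum_V(U_V/S_V)^{2k}$ over the draws $W_i'$, with $0/0=0$. It has degree $4k$. By (\ref{hw}), $(\E_0T^2)^{1/2}\le C_kN^C$, where $C$ does not depend on $k$. By (\ref{snr}) and the moment bounds following it, under each alternative some $U_V/S_V$ exceeds $N^{(a_*-a)/2}$ with probability at least $1/2$. So $\E_mT\ge N^{k(a_*-a)}/2$, and a large fixed $k$ suffices. \qed

\subsection{Proof of Proposition \ref{xor}}

Fix a nonzero smooth $\chi$ supported in $(0,1)$ with $|\chi|\le1$ and $\int\chi=0$. Put $f_j(y)=\sum_{k\in[B]}\xi_j(k)\chi(By-k)$ and $\delta=B^{-q}$, so that $\|\delta f_j\|_{C^q}\le C$. Let $\rho=c\delta^q$ and
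\[
m(x)=\rho\prod_jf_j(x_j)=\frac{\rho}{2^pp!}\sum_{\varepsilon\in\{-1,1\}^p}\Big(\prod_j\varepsilon_j\Big)\Big\{\sum_j\varepsilon_jf_j(x_j)\Big\}^p .
\]
Let $G$ be smooth, compactly supported and equal to $y^p$ on $[-p,p]$. Then $\delta^qG(\cdot/\delta)$ is bounded in $C^q$. Hence $m\in\cH$ for small $c$. Also $h=0$ and $\Psi\asymp\rho^2$.

Generate each observation as follows. With probability $2\rho$, take a fresh sample from (A2), with indices $k_j$ and label $y$. Draw $X$ uniformly from $\prod_j[k_j/B,(k_j+1)/B)$, and draw a binary $Y$ with mean $y\prod_j\chi(BX_j-k_j)$. With the remaining probability, draw a uniform $X$ and an independent fair $Y$.

The regression function is $m$ for parity labels and $0$ for fair labels. Let $\theta$ be small and let $N$ be a small multiple of $B^{q^2+p/2-\theta}$. With probability tending to one, at most $B^{p/2-\theta}$ samples are used. Since $\Psi\asymp N^{-4q^2/(2q^2+p-2\theta)}$, the result follows from (A2). \qed

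\subsection{Proofs of the corollaries}

\emph{Corollary \ref{estlow}.} For binary responses $r^2\ge\Psi$, and $r^2=0$ when $m=0$. Take $a_*<a'<a$ and the prior of Theorem \ref{low}(i) for $a'$. An estimator $T$ with error $O(N^{-a})$ would satisfy $\E_{\Pi_N}T-\E_0T\ge N^{-a'}/2$ and $\Var_0(T)=O(N^{-2a})$, which is impossible at degree $N^c$. If $p>6q^2$, take $4q^2/(2q^2+p)<a'<1/2$. Comparing a root-$N$ estimator with $N^{-a'}/2$ would contradict Proposition \ref{xor}.

\medskip
\emph{Corollary \ref{overall}.} The lower bound is Theorem \ref{hard}. Theorem \ref{upper} attains the first term of $\Psi_*$. The sample variance of the responses equals $\sigma^2+\Psi+O_P(\sigma^2N^{-1/2})$ uniformly over $\cH$, so comparing it with $\sigma^2$ attains the second.

\medskip
\emph{Corollary \ref{learn}.} Let $0<a'<a$. Truncate $\widehat m$ to $[-1,1]$, and estimate $\int\widehat m^2$ to within $o_P(N^{-a'})$ from polynomially many uniform points. Reject when this estimate exceeds $N^{-a'}/2$. Since $\int m^2\ge\Psi$, this test distinguishes $m=0$ from $\cH(N^{-a'})$. Now apply Theorem \ref{hard} or Proposition \ref{xor}. For $d=1$, the functions (\ref{form}) lie in the stated submodel. \qed

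\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alekhnovich, M. (2003). More on average case vs approximation complexity. \emph{Proc.\ FOCS}.
\item Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{Proc.\ COLT}.
\item Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann.\ Statist.} 47.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{Proc.\ COLT}.
\item Cai, L., Guo, X. and Zhong, W. (2022). Test and measure for partial mean dependence based on machine learning methods. arXiv preprint.
\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J.\ R.\ Stat.\ Soc.\ B} 80.
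\item Dai, B., Shen, X. and Pan, W. (2024). Significance tests of feature relevance for a black-box learner. \emph{IEEE Trans.\ Neural Netw.\ Learn.\ Syst.} 35.
\item Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. \emph{Proc.\ COLT}.
\item Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. \emph{Econometrica} 64.
\item Feige, U. (2002). Relations between average case complexity and approximation complexity. \emph{Proc.\ STOC}.
\item Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. \emph{J.\ Amer.\ Statist.\ Assoc.} 64.
\item Hopkins, S. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.
\item Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Ann.\ Statist.} 35.
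\item Ingster, Yu.\ I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I--III. \emph{Math.\ Methods Statist.} 2.
\item Khachiyan, L. G. (1996). Rounding of polytopes in the real number model of computation. \emph{Math.\ Oper.\ Res.} 21.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad.\ J.\ Math.} 12.
\item Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann.\ Statist.} 49.
\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann.\ Statist.} 52.
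\item Luo, Y. and Zhang, A. R. (2022). Tensor clustering with planted structures: statistical optimality and computational limits. \emph{Ann.\ Statist.} 50.
\item Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann.\ Statist.} 43.
\item Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron.\ Commun.\ Probab.} 18.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann.\ Statist.} 48.
\item Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. \emph{Proc.\ NeurIPS}.
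\item Tabanelli, H., Dandi, Y., Pesce, L. and Krzakala, F. (2026). Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.
\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found.\ Trends Mach.\ Learn.} 8.
\item Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. \emph{J.\ Amer.\ Statist.\ Assoc.} 118.
\end{list}}

\end{document}
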